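\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\T}{^{\top}}
\newcommand{\kp}{\kappa_\Phi}
\newcommand{\Lp}{L_\Phi}
\newcommand{\mup}{\mu_\Phi}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\cY}{\mathcal Y}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Col}{Col}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\gap}{gap}

\begin{document}
\title{The Computation--Communication Trade-off in Decentralized Constraint-Coupled Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
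\maketitle

\begin{abstract}
We study how local gradient computations can be exchanged for communication when $n$ agents minimize smooth, strongly convex costs under a coupled equality constraint. Let $\kappa$ bound the local condition numbers and $\kp$ the condition number of the dual function. We consider synchronous linear-span methods that know these constants and have free local linear algebra, with no restriction on the dimension. On a complete graph, the best worst-case pairs of gradient rounds and communication rounds are, up to constants and a factor $\ln(1/\varepsilon)$, exactly $(\sqrt{\kappa\kp},\sqrt{\kp})$ and $(\sqrt\kappa,\sqrt{\min\{n,\kappa\}\kp})$. The two costs therefore cannot be minimized together, and intermediate amounts of local computation do not help. A two-corner description also holds on every connected undirected graph when $\kappa\ge n$, up to a factor logarithmic in the diameter, and on every strongly connected directed graph, up to a factor of the diameter. The second corner is attained by a new method of multipliers in which each agent's gradient count depends only on its own condition number.
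\end{abstract}

\section{Introduction}
Resource allocation, distributed control and vertical federated learning all lead to the problem
\begin{equation}\label{P1}\tag{P1}
\min_{x_1,\dots,x_n}\ \sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^nA_ix_i=b,
\end{equation}
to be solved by $n$ agents on a network. Only agent $i$ has access to $f_i$ and $A_i$, and all agents know $b$. The dual of \eqref{P1} is a sum of local functions, and evaluating the gradient of one of them means solving a local subproblem. Every dual method must decide how much work to spend on these subproblems.

Li and Su \cite{LS} made this decision a design parameter. Their inexact dual gradient tracking method solves the subproblems to a prescribed accuracy, and it converges linearly on directed graphs with doubly stochastic weights without any rank condition. They proposed adjusting the accuracy to the relative prices of computation and communication, and they observed such an exchange in experiments. Li and Lau \cite{LL} later gave accelerated methods whose variants favor one cost or the other.

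The existing complexity theory shows no such exchange. Yarmoshik et al.\ \cite{Y25} gave one method for undirected graphs that needs $O(\sqrt{\kappa_f}\ln\frac1\varepsilon)$ gradient rounds and $O(\sqrt{\kappa_f\kappa_A\kappa_W}\ln\frac1\varepsilon)$ communication rounds, and proved both counts optimal. Here $\kappa_f$, $\kappa_A$ and $\kappa_W$ are condition numbers of the objective, the constraint and the gossip matrix. Simultaneous optimality also holds for mixed affine constraints \cite{Y26} and for consensus problems \cite{KSR,LOZ}.

These parameters, however, hide the reason for solving subproblems accurately. The speed of an exact dual method depends on the condition number $\kp$ of the dual function, and $\kappa_f\kappa_A$ is only an upper bound on it. For example, if each $A_i$ is invertible and $\nabla^2f_i=A_i\T A_i$, then $\kp=1$ while $\kappa_f$ can be arbitrarily large. Once $\kp$ is taken as a parameter, three questions arise.
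\begin{enumerate}
\item Can the communication cost of an exact dual method be reached at the gradient cost of a single local minimization?
\item If not, what is gained from intermediate amounts of local work?
\item Which property of the network decides the answer?
\end{enumerate}

We answer these questions for smooth, strongly convex costs and the linear-span methods defined in Section~\ref{sec:pre}. In that model products with $A_i$ and $A_i\T$ are not counted, and the dimension is unrestricted. Let $D$ be the diameter, let $\kappa$ bound the local condition numbers, and omit the factor $\ln(1/\varepsilon)$. Our contributions are the following.
\begin{enumerate}
\item We prove a joint lower bound on every strongly connected graph. A method needs either $\Omega(\sqrt{\kappa\kp})$ gradient rounds or $\Omega(\Gamma_\kappa\sqrt{\kp})$ communication rounds, where $\Gamma_\kappa\ge\sqrt{\min\{n,\kappa\}}$ is a packing parameter of the graph. Taken separately, the optimal counts are $\sqrt\kappa$ and $D\sqrt{\kp}$. To our knowledge, this is the first proof that the two counts cannot be optimal together for \eqref{P1}.
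\item We propose the sliding method of multipliers (SMM). Agent $i$ evaluates $O(\sqrt{\kappa_i})$ gradients, where $\kappa_i$ is its own condition number. On undirected graphs SMM uses $O(\sqrt{\tau\kp})$ gossip rounds, where $\tau$ is the largest commute time of the gossip random walk. With Laplacian weights its gradient and communication bounds are never worse than those of \cite{Y25}, and they can be smaller by an arbitrarily large factor.
\item We show that the attainable region has two corners: that of SMM and that of an accelerated dual method with warm starts. The bounds match up to constants on graphs of bounded diameter, up to $O(\log(2D))$ on all connected undirected graphs when $\kappa\ge n$, and up to $O(D)$ in general. For $\kappa\ge n$, accurate local solves save a power of $n$ in communication on expanders and on tori of dimension at least three. On cycles they save at most a constant factor.
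\end{enumerate}

\section{Preliminaries}\label{sec:pre}
\textit{Notations:} We write $x=(x_1,\dots,x_n)$, $f(x)=\sum_if_i(x_i)$ and $A=[A_1,\dots,A_n]$. The range of $A$ is $\Col(A)$. An $n$-row or $n$-column matrix acts blockwise on stacked vectors, and $\one v$ stacks $n$ copies of $v$. Variables lie in real Hilbert spaces, with $\Col(A)$ closed. The upper bounds do not depend on the dimension, and the lower bounds use $\ell^2$, as in \cite{Nes,Sca}. Constants in $O(\cdot)$ are absolute, and $0<\varepsilon\le10^{-6}$ throughout. \emph{All lemmas are proved in the appendix.}

Let $\cL(x,\lambda)=f(x)+\ip{\lambda,Ax-b}$ and $x^*(\lambda)=\arg\min_x\cL(x,\lambda)$. We use the dual function in convex form:
\[
\Phi(\lambda)=-\min_x\cL(x,\lambda)=\ip{b,\lambda}+\sum_i\Phi_i(\lambda),\qquad
\Phi_i(\lambda)=\max_{x_i}\{-f_i(x_i)-\ip{\lambda,A_ix_i}\}.
\]

\begin{assumption}\label{as:f}
Each $f_i$ is $\mu_i$-strongly convex and $l_i$-smooth, and $b\in\Col(A)$. The function $\Phi$ is $\Lp$-smooth and is $\mup$-strongly convex on $\Col(A)$. We set $\kappa_i=l_i/\mu_i$, $\kappa=\max_i\kappa_i$ and $\kp=\Lp/\mup$.
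\end{assumption}

In finite dimension the second sentence only names two constants, since it follows from the first \cite[Lemma 3]{LS}. All multipliers produced below lie in $\Col(A)$, so we take $\Col(A)$ as the dual space. The primal--dual solution $(x^*,\lambda^*)$ is then unique. Let $L_i\in(0,\Lp]$ be a smoothness constant of $\Phi_i$. The choice $L_i=\Lp$ is always valid, because the $\Phi_i$ are convex. Define
\[
P_i(x_i)=f_i(x_i)-f_i(x_i^*)+\ip{\lambda^*,A_i(x_i-x_i^*)},\qquad
Q_i(v)=\Phi_i(\lambda^*+v)-\Phi_i(\lambda^*)+\ip{v,A_ix_i^*},
\]
and put $P=\sum_iP_i$ and $\norm x_\mu^2=\sum_i\mu_i\norm{x_i}^2$. The initial duality gap is $E_0=P(0)+\Phi(0)-\Phi(\lambda^*)$. We call $x$ an \emph{$\varepsilon$-solution} if $\norm{x-x^*}_\mu^2\le\varepsilon E_0$.

\begin{lemma}\label{lem:fen}
The functions $Q_i$ are convex, with $0\le Q_i(v)\le\frac{L_i}2\norm v^2$ and $\sum_iQ_i(v)\le\frac{\Lp}2\norm v^2$. With $\xi=x-x^*$,
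\begin{equation}\label{eq:fen}
\ip{v,A_i\xi_i}\le P_i(x_i)+Q_i(-v),\qquad\norm{A_i\xi_i}^2\le2L_iP_i(x_i),\qquad\norm{A\xi}^2\le2\Lp P(x).
\end{equation}
\end{lemma}

\textit{The network.} The graph $\cG$ is strongly connected and has $n\ge2$ nodes, directed distance $\dist$ and diameter $D$. For a set $S$ of at least two nodes, let $\sep(S)$ be the smallest $\dist(i,j)$ over distinct $i,j\in S$. Define
\[
\Gamma=\max_S\ \sep(S)\sqrt{|S|},\qquad\Gamma_\kappa=\max_S\ \sep(S)\sqrt{\min\{|S|,\kappa\}}.
\]
Then $\Gamma_\kappa\ge\sqrt{\min\{n,\kappa\}}$, and $\Gamma_\kappa=\Gamma$ if $\kappa\ge n$. All agents can obtain a sum of local vectors in $2D$ rounds, by collecting along one shortest-path tree and broadcasting along another \cite{Sca}. We call this an \emph{exact sum}.

\textit{The methods.} We adapt the span model of \cite{Sca,Y25}. A method knows $\cG$ and the constants above. Agent $i$ holds a closed primal subspace $X_i$ and a closed dual subspace $Y_i$, initially $\{0\}$ and $\operatorname{span}\{b\}$. They grow in three ways.
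\begin{enumerate}
\item At no cost, they may be enlarged to the smallest closed subspaces with $A_iX_i\subseteq Y_i$ and $A_i\T Y_i\subseteq X_i$. In particular, linear systems with $\mu_iI+A_i\T A_i/L_i$ can be solved locally.
\item In a \emph{gradient round}, every agent may, in parallel, add to $X_i$ the gradient of $f_i$ at a point of $X_i$.
\item In a \emph{communication round}, every agent adds to $Y_i$ the spaces $Y_j$ of its in-neighbors.
\end{enumerate}
The output satisfies $x_i\in X_i$. The lower bounds thus allow messages of any length, while our algorithms send one vector per link and round.

\section{Algorithm Design}
\subsection{Many gradients and few communication rounds}
Algorithm~\ref{alg:ada} is an accelerated dual ascent (ADA) with restarts. Its subproblem solver is Nesterov's accelerated gradient descent (AGD) in the form of \cite[Theorem 4.4]{BT}: on a convex $l$-smooth function, $s$ steps from $x^0$ leave a gap of at most $2l\norm{x^0-\hat x}^2/(s+1)^2$, where $\hat x$ is a minimizer. Accelerating an inexact dual method is classical \cite{DGN,Uri}. We include this version because its fixed inner count gives a bound with no additional logarithm.

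\begin{algorithm}[ht]
\caption{One epoch of ADA (the first starts from $(0,0)$, each later one from the previous output)}\label{alg:ada}
\begin{algorithmic}[1]
\Require $(x^0,v^0)$; set $\nu^0=v^0$ and $K=\lceil6\sqrt{\kp}\rceil$
\For{$k=1,\dots,K$}
\State $\theta_k=(2k+1)/(k+1)^2$, \quad $y^k=(1-\theta_k)v^{k-1}+\theta_k\nu^{k-1}$
\State Agent $i$ obtains $x_i^k$ by $\lceil15\sqrt{\kappa_i}\rceil$ AGD steps on $f_i+\ip{y^k,A_i\,\cdot}$, started at $x_i^{k-1}$
\State $\nu^k=\nu^{k-1}+\frac{2k+1}{16\Lp}(Ax^k-b)$, computed with one exact sum
\State $v^k=(1-\theta_k)v^{k-1}+\theta_k\nu^k$
\EndFor
\Ensure $(x^K,v^K)$
\end{algorithmic}
\end{algorithm}

\subsection{Few gradients}
\begin{assumption}\label{as:W}
The graph is undirected. The matrix $W$ is stochastic, irreducible, and reversible with stationary distribution $\pi$, and $W_{ij}>0$ only if $i=j$ or $i,j$ are neighbors.
\end{assumption}

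Let $B$ be the node--edge incidence matrix whose column for the edge $\{i,j\}$ is $\sqrt{\pi_iW_{ij}}(e_i-e_j)$, so that $BB\T=\operatorname{diag}(\pi)(I-W)$. Let $\gap(W)$ be the smallest positive eigenvalue of $I-W$. Let $\tau$ be the largest expected time the walk $W$ needs to go from one node to another and back. Set
\begin{equation}\label{eq:rho}
\rho=\min\Big\{4\Lp\tau,\ \frac{\max_i(L_i/\pi_i)}{\gap(W)}\Big\}.
\end{equation}
For stacked vectors, write $\norm v_\pi^2=\sum_i\pi_i\norm{v_i}^2$ and $\norm r_*^2=\sum_i\norm{r_i}^2/\pi_i$.

As in \cite{Y25}, we introduce flows to make the constraint local. With $w=(x,u)$ and $u\in\Col(B\T)$, problem \eqref{P1} is equivalent to
\begin{equation}\label{P2}\tag{P2}
\min_w\ f(x)\quad\text{s.t.}\quad r_i(w):=A_ix_i-\pi_ib-(Bu)_i=0,\quad i=1,\dots,n.
\end{equation}
Its solution is $w^*=(x^*,u^*)$. For local multipliers $\lambda=(\lambda_1,\dots,\lambda_n)$, the augmented Lagrangian is $F=\sum_{j=0}^nF_j$, where
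\[
F_0(w)=\ip{\lambda,r(w)}+\frac{\norm{r(w)}_*^2}{2\mup},\qquad F_i(w)=f_i(x_i)\quad(i\ge1).
\]
Each term is given a seminorm and a constant:
\begin{gather*}
M_i=\mu_iI+A_i\T A_i/L_i,\qquad\norm w_i^2=\ip{x_i,M_ix_i},\qquad\Lambda_i=\kappa_i\quad(i\ge1),\\
\norm w_0^2=\sum_{i\ge1}\norm w_i^2+\norm u^2/\rho,\qquad\Lambda_0=4\rho/\mup.
\end{gather*}
Let $K_j$ be the least power of two with $K_j\ge102\sqrt{\Lambda_j}$. We have not optimized the constants. SMM starts from $w^0=0$, $\lambda^0=0$ and iterates
\begin{equation}\label{eq:smm}
w^{k+1}=\operatorname{Slide}(F,w^k)\ \text{ with }\lambda=\lambda^k,\qquad
\lambda_i^{k+1}=\lambda_i^k+\frac{r_i(w^{k+1})}{\mup\pi_i}.
\end{equation}
The procedure Slide is Algorithm~\ref{alg:slide}. It evaluates $\nabla F_j$ exactly $K_j$ times.

\begin{algorithm}[ht]
\caption{Slide$(F,w_0)$}\label{alg:slide}
\begin{algorithmic}[1]
\State $K=\max_jK_j$. For each $j$, split $\{1,\dots,K\}$ into $K_j$ consecutive blocks of equal length and set $\bar w_{j,0}=v_{j,0}=w_0$
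\For{$t=1,\dots,K$}
\State For each $j$ whose $k$-th block starts at $t$, set $y=k^{-2}[(k-1)^2v_{j,k-1}+(2k-1)\bar w_{j,k-1}]$ and
\Statex \qquad\qquad $m_{j,k}(w)=F_j(y)+\ip{\nabla F_j(y),w-y}+\frac{2\Lambda_j}{2k-1}\norm{w-\bar w_{j,k-1}}_j^2$
\State Let $w_t$ minimize the sum of the $n+1$ current models $m_{j,k}$
\State For each $j$ whose $k$-th block ends at $t$, let $\bar w_{j,k}$ be the average of the $w_{t'}$ in that block with weights proportional to $2t'-1$, and set $v_{j,k}=k^{-2}[(k-1)^2v_{j,k-1}+(2k-1)\bar w_{j,k}]$
\EndFor
\Ensure $K^{-2}\sum_t(2t-1)w_t$
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:impl}
SMM is decentralized. Agent $i$ stores $(Bu)_i$ in place of $u$. Put $\nu_i=\lambda_i+r_i(y)/(\mup\pi_i)$. Then $\nabla_{x_i}F_0(y)=A_i\T\nu_i$ and $\nabla_uF_0(y)=-B\T\nu$. In line 4, $x_i$ is found from a local linear system with matrix $M_i$. The vector $Bu$ is its previous block average plus a multiple of $BB\T\nu$, and $(BB\T\nu)_i=\pi_i\sum_jW_{ij}(\nu_i-\nu_j)$. One call of Slide therefore takes $K_0$ communication rounds. Since the block partitions are nested, it takes $\max_{i\ge1}K_i$ gradient rounds.
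\end{remark}

\begin{remark}
The outer loop is the method of multipliers, which is a dual proximal point method \cite{Roc}. Slide is a many-term version of the accelerated gradient sliding of Lan and Ouyang \cite{LO}. Giving each rate its own proximal center is an idea also used by Zhang and Jaillet \cite{ZJ}. The new elements are the norm $\norm\cdot_0$ and the penalty $\rho$, for which the outer loop contracts by an absolute constant.
\end{remark}

\section{Convergence Analysis}
\begin{lemma}\label{lem:ada}
Let $U(x,v)=\Phi(v)-\Phi(\lambda^*)+\frac12\norm{x-x^*(v)}_\mu^2$. Under Assumption~\ref{as:f}, each epoch of ADA at least halves $U$. Moreover, $\norm{x-x^*}_\mu^2\le4U(x,v)$ and $U(0,0)\le3E_0$.
\end{lemma}

Running $\lceil\log_2(12/\varepsilon)\rceil$ epochs gives the first upper bound.

\begin{theorem}\label{thm:ada}
Under Assumption~\ref{as:f}, ADA finds an $\varepsilon$-solution on any strongly connected graph in $O(\sqrt{\kappa\kp}\ln\frac1\varepsilon)$ gradient rounds and $O(D\sqrt{\kp}\ln\frac1\varepsilon)$ communication rounds.
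\end{theorem}

For SMM, Assumptions \ref{as:f} and \ref{as:W} are in force in the next four lemmas. The smoothness of $\Phi$ controls the local dual functions only when they are evaluated at a common point. The first lemma transfers this control to different points, at the price of the commute time.

\begin{lemma}\label{lem:gauss}
We have $L_i\le2\rho\pi_i$ for all $i$. If $\sum_i\pi_iv_i=0$, then
\[
\sum_iQ_i(v_i)\le\frac\rho2\norm{B\T v}^2,\qquad\mup\norm v_\pi^2\le\rho\norm{B\T v}^2.
\]
\end{lemma}

\begin{lemma}\label{lem:growth}
Each $F_j$ is convex and $\Lambda_j$-smooth with respect to $\norm\cdot_j$. Moreover, $\norm{w^*}_0^2\le6E_0$, and for all $w$,
\begin{equation}\label{eq:growth}
\norm{w-w^*}_0^2\le8P(x)+4\norm{r(w)}_*^2/\mup.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:slide}
The output $w^+$ of Slide satisfies $F(w^+)-F(w)\le\sum_{j=0}^n2\Lambda_jK_j^{-2}\norm{w-w_0}_j^2$ for all $w$.
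\end{lemma}

\begin{lemma}\label{lem:exact}
Fix $\lambda$, and let $\lambda_i(w)=\lambda_i+r_i(w)/(\mup\pi_i)$. Then $F$ has a minimizer $\hat w$ with $\norm{\lambda(\hat w)-\one\lambda^*}_\pi\le\frac12\norm{\lambda-\one\lambda^*}_\pi$. For all $w$, $F(w)-F(\hat w)\ge\frac{\mup}2\norm{\lambda(w)-\lambda(\hat w)}_\pi^2$.
\end{lemma}

\begin{theorem}\label{thm:smm}
Under Assumptions \ref{as:f} and \ref{as:W}, SMM satisfies $\norm{x^k-x^*}_\mu\le26(7/8)^k\sqrt{E_0}$. It finds an $\varepsilon$-solution with $O(\sqrt{\kappa_i}\ln\frac1\varepsilon)$ gradient evaluations at agent $i$, in $O(\sqrt\kappa\ln\frac1\varepsilon)$ gradient rounds and
\[
O\Big(\sqrt{\rho/\mup}\,\ln\tfrac1\varepsilon\Big)\le O\Big(\sqrt{\tau\kp}\,\ln\tfrac1\varepsilon\Big)
\]
communication rounds.
\end{theorem}

\begin{proof}
Let $a_k=\sqrt{\mup}\norm{\lambda^k-\one\lambda^*}_\pi$ and $e_k=\norm{w^k-w^*}_0$. Fix $k$, take $\lambda=\lambda^k$, and put $a(w)=\sqrt{\mup}\norm{\lambda(w)-\one\lambda^*}_\pi$. Since $f(x)+\ip{\one\lambda^*,r(w)}=f(x^*)+P(x)$, completing the square gives
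\[
2\big(F(w)-f(x^*)\big)=2P(x)+a(w)^2-a_k^2.
\]
Suppose that $F(w)\le F(\hat w)+\sigma^2/2$ with $\sigma\ge0$. As $F(\hat w)\le F(w^*)=f(x^*)$, we get $2P(x)+a(w)^2\le a_k^2+\sigma^2$. Also $\norm{r(w)}_*/\sqrt{\mup}\le a(w)+a_k$. Hence \eqref{eq:growth} and Lemma~\ref{lem:exact} give
\begin{equation}\label{eq:step}
\norm{w-w^*}_0\le2\sqrt{2P(x)+a(w)^2}+2a_k\le4a_k+2\sigma,\qquad a(w)\le a_k/2+\sigma.
\end{equation}
Taking $\sigma=0$ shows that $\norm{\hat w-w^*}_0\le4a_k$.

Now apply Lemma~\ref{lem:slide} with $w=\hat w$. Since $\sum_{j\ge0}\norm\cdot_j^2\le2\norm\cdot_0^2$ and $8/102^2\le1/36^2$, the point $w^{k+1}$ satisfies the hypothesis of \eqref{eq:step} with $\sigma=(e_k+4a_k)/36$. Therefore
\[
e_{k+1}+16a_{k+1}\le12a_k+18\sigma=14a_k+e_k/2\le\tfrac78(e_k+16a_k).
\]
Finally, $e_0^2\le6E_0$, $a_0^2\le2E_0$ and $\norm{x^k-x^*}_\mu\le e_k$, which proves the rate. We have $\Lambda_j\ge1$ for all $j$, because $\mup\le\sum_iL_i\le2\rho$. The counts now follow from Remark~\ref{rem:impl}.
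\end{proof}

\begin{corollary}\label{cor:dir}
Under Assumption~\ref{as:f}, on any strongly connected graph an $\varepsilon$-solution can be found with the gradient counts of Theorem~\ref{thm:smm} and $O(D\sqrt{\min\{n,\kappa\}\kp}\ln\frac1\varepsilon)$ communication rounds.
\end{corollary}

\begin{proof}
If $n\le\kappa$, run SMM with $W=\one\one\T/n$, computing each product with $W$ by an exact sum. Then $\gap(W)=1$ and $\rho\le n\Lp$.

If $\kappa<n$, run SMM with no flows and one common multiplier. That is, take $w=x$, $r(w)=Ax-b$, $\pi=1$, $M_i=\mu_iI$ and $\Lambda_0=\kappa\kp$. Each gradient of $F_0$ and each multiplier update needs one exact sum. By \eqref{eq:fen}, $\norm{A\xi}^2\le\Lp\kappa\norm\xi_\mu^2$, and also $\norm\xi_\mu^2\le2P(x)$. These two inequalities give the conclusions of Lemma~\ref{lem:growth}. The proofs of Lemmas \ref{lem:slide} and \ref{lem:exact} and of Theorem~\ref{thm:smm} then apply with $B=0$.
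\end{proof}

\begin{lemma}\label{lem:graph}
Every connected undirected graph admits a matrix $W$ satisfying Assumption~\ref{as:W} with $\sqrt\tau\le4\Gamma\log_2(2D)$.
\end{lemma}

\begin{remark}
In \cite{Y25}, $\kappa_f=\max_il_i/\min_i\mu_i$ and $\kappa_A=n\max_i\norm{A_i}^2/\underline\sigma^2(A)$, where $\underline\sigma$ is the smallest nonzero singular value. Given a weighted Laplacian $C$ with condition number $\kappa_W$, take $W=I-C/\norm C$. We may use $L_i\le\max_j\norm{A_j}^2/\min_j\mu_j$ and $\mup\ge\underline\sigma^2(A)/\max_jl_j$. Then \eqref{eq:rho} gives $\rho/\mup\le\kappa_f\kappa_A\kappa_W$, so Theorem~\ref{thm:smm} contains the gradient and communication bounds of \cite{Y25}. In the example of the introduction it gives $\rho/\mup\le\kappa_W$, whatever the value of $\kappa_f$. The method of \cite{Y25} also minimizes the number of products with $A_i$, which we do not count.
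\end{remark}

\section{Lower Bounds}
\begin{theorem}\label{thm:low}
Let $\cG$ be strongly connected and let $\kappa,\kp\ge16$. Suppose a method of Section~\ref{sec:pre} finds an $\varepsilon$-solution of every problem satisfying Assumption~\ref{as:f} with these condition numbers, using at most $N$ gradient rounds and $R$ communication rounds. Then
\begin{equation}\label{eq:low}
\min\left\{\frac N{\sqrt\kappa},\ \ \frac R{D\sqrt{\kp}},\ \ \frac N{\sqrt{\kappa\kp}}+\frac R{\Gamma_\kappa\sqrt{\kp}}\right\}\ge\frac1{26}\ln\frac1\varepsilon.
\end{equation}
\end{theorem}

The first two terms are bounds of the familiar kind \cite{Nes,AS,Sca}. Such bounds come from a chain of coordinates that an algorithm uncovers one at a time. For the third term we use two different shifts on the same space. A gradient round multiplies by $z$, and an exchange between two agents multiplies by a Blaschke factor $\psi(z)$. The resulting subspaces, and the test function we use to measure distances to them, are standard in the theory of model spaces \cite{GMR}.

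Let $\cH\cong\ell^2(\mathbb Z)$ be the real Hilbert space of square-integrable functions on the unit circle with real Fourier coefficients. A real rational function $e$ without poles on the circle acts on $\cH$ by multiplication, with adjoint $e^*(z)=e(1/z)$. For $\gamma\in(0,1]$ and $\eta\in(0,\frac12]$, put $\omega=\gamma\eta$ and
\begin{gather*}
\alpha=\frac{1-\gamma}{1+\gamma},\qquad\zeta=\frac{1-\omega}{1+\omega},\qquad\psi=\frac{z-\alpha}{1-\alpha z},\qquad q=\frac{2-z-z^{-1}}4,\\
c=\frac{1+\psi}2,\qquad s=\frac{1-\psi}2,\qquad g=\sum_{j\in\mathbb Z}\zeta^{|j|}z^j=\frac{1-\zeta^2}{(1-\zeta z)(1-\zeta/z)}.
\end{gather*}
On the circle, $|\psi|=1$, $0\le q\le1$ and $|c|^2+|s|^2=1$. Also $|s|^2=(1+\alpha)^2q/|1-\alpha z|^2\le q/\gamma^2$. Direct substitution gives $\psi(\zeta)=1/\psi(1/\zeta)=\frac{1-\eta}{1+\eta}$ and $q(\zeta)=q(1/\zeta)=-\frac{\omega^2}{1-\omega^2}$.

Let $\cV_{0,0}$ consist of the functions whose Fourier coefficients of positive index vanish, and let $\cV_{a,J}=z^a\psi^J\cV_{0,0}$.

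\begin{lemma}\label{lem:shift}
Let $a,J\ge0$ be integers.
\begin{enumerate}
\item[(i)] The spaces $\cV_{a,J}$ increase in both indices and are preserved by $c^*$ and $s^*$. Further, $q\cV_{a,J}\subseteq\cV_{a+1,J}$, and $c$ and $s$ map $\cV_{a,J}$ into $\cV_{a,J+1}$.
\item[(ii)] For $e\in\{q,c,s,c^*,s^*\}$ we have $(e-e(1/\zeta))g\in\cV_{0,1}$. For $e=q$ this function is constant.
\item[(iii)] $\ip{g,qg}\le\omega^2\norm g^2$.
\item[(iv)] Every $v\in\cV_{a,J}$ satisfies $\norm{v-g}^2\ge\frac12e^{-4.4((a+1)\omega+J\eta)}\norm g^2$.
\end{enumerate}
\end{lemma}

\textit{The hard instance.} Fix an integer $1\le m\le\kappa$. Choose $m$ \emph{active} agents, labeled $1,\dots,m$, and one \emph{hub}, labeled $0$. Every other agent has $A_j=0$ and $f_j=\frac12\norm\cdot^2$. Take $\gamma^2=(m-1)/(\kappa-1)$ if $m\ge2$, and $\gamma=1$ if $m=1$. Define
\[
\eta=\frac2{\sqrt{m\kp}},\qquad h=1+\frac{m-1}{\gamma^2}\,q,\qquad\delta=\frac{m\eta^2}{1+(1-\eta^2)h(1/\zeta)}.
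\]
The dual space is $\cH^{m+1}$, with components $0,\dots,m$. The hub has $x_0\in\cH^{m+1}$ and $A_0=\operatorname{diag}(\sqrt\delta,1,\dots,1)$. Active agent $i$ has $x_i\in\cH$, and $A_ix_i$ has $sx_i$ in component $0$, $cx_i$ in component $i$, and zeros elsewhere. Thus $A_i\T A_i=I$. We prescribe the solution, with $\lambda_i^*$ denoting component $i$ of $\lambda^*$:
\[
\lambda_0^*=-\frac{m\eta}{(1-\eta)\delta}\,g,\qquad\lambda_i^*=\frac g{1-\eta},\qquad x_i^*=g\quad(1\le i\le m),\qquad x_0^*=-A_0\lambda^*.
\]
The data are chosen so that the optimality conditions hold:
\[
f_0=\tfrac12\norm{x_0}^2,\qquad f_i=\tfrac12\ip{x_i,hx_i}-\ip{\chi,x_i},\qquad\chi=hg+c^*\lambda_1^*+s^*\lambda_0^*,\qquad b=Ax^*.
\]

\begin{lemma}\label{lem:inst}
This problem satisfies Assumption~\ref{as:f} with $\mu_j=1$, $l_j=\kappa$, $\Lp=2$ and $\mup=2/\kp$. The function $\chi$ and all components of $b$ lie in $\cV_{0,1}$, and $E_0\le4\norm{x^*}^2$.
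\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
\emph{Step 1: what a method can reach.} Let $\Delta$ be the smallest distance from an active agent to another active agent or to the hub. Write $\cY_{a,J}=(\cV_{a,J})^{m+1}$, and let $a$ always denote the number of gradient rounds performed so far. Say that the state is at \emph{level} $J\ge1$ if every $Y_j$ lies in $\cY_{a,J}$ and, for the active agents and the hub, every component of $X_j$ lies in $\cV_{a,J}$. The initial state is at level $1$.

Start from level $J$. We claim that while only $k<\Delta$ further communication rounds have taken place, the inclusions for $X_j$ persist and
\begin{equation}\label{eq:inv}
Y_j\subseteq\text{closure of }\ \cY_{a,J}+\sum_{i\text{ active},\ \dist(i,j)\le k}A_i\cV_{a,J}.
\end{equation}
A communication round preserves this statement with $k$ increased by one. A gradient round preserves it with $a$ increased by one, by Lemma~\ref{lem:shift}(i) and $\chi\in\cV_{0,1}$.

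It remains to check the free operations. At the hub the sum in \eqref{eq:inv} is empty, and $A_0$ preserves $\cY_{a,J}$. At an active agent $i$ the sum has only the term $A_i\cV_{a,J}$. Here $A_i\T\cY_{a,J}\subseteq\cV_{a,J}$ and $A_i\T A_i=I$, so $A_i\T$ maps the right side of \eqref{eq:inv} into $\cV_{a,J}$. All remaining agents have $A_j=0$. This proves the claim.

The right side of \eqref{eq:inv} lies in $\cY_{a,J+1}$. Hence the state just after the $\Delta$-th communication round is at level $J+1$. By induction, every output component of the active agents and the hub lies in $\cV_{N,1+\lfloor R/\Delta\rfloor}$. If $m=1$, then $h=1$ and gradient rounds do not increase $a$, so $N$ may be replaced by $0$.

\emph{Step 2: the error.} Every nonzero component of $x^*$ is a scalar multiple of $g$. By Lemmas \ref{lem:shift}(iv) and \ref{lem:inst}, an $\varepsilon$-solution requires
\[
\tfrac12\exp\big(-4.4\,[(N+1)\omega+(1+R/\Delta)\eta]\big)\le4\varepsilon.
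\]
Since $\omega\le\eta\le\frac12$ and $\varepsilon\le10^{-6}$, this gives $4.4(N\omega+R\eta/\Delta)\ge\ln\frac1\varepsilon-6.5\ge\frac12\ln\frac1\varepsilon$. For $2\le m\le\kappa$ we have $\gamma^2\le m/\kappa$, so $\omega\le2/\sqrt{\kappa\kp}$. Therefore
\begin{equation}\label{eq:joint}
\frac N{\sqrt{\kappa\kp}}+\frac R{\Delta\sqrt{m\kp}}\ge\frac1{18}\ln\frac1\varepsilon.
\end{equation}
For $m=1$ the same inequality holds without the first term.

\emph{Step 3: placing the agents.} Take $m=1$, with the hub at distance $D$ from the active agent. This gives $R\ge\frac1{18}D\sqrt{\kp}\ln\frac1\varepsilon$, which bounds the second term of \eqref{eq:low}.

Let $S$ attain $\Gamma_\kappa$. If $|S|=2$, then $\Gamma_\kappa\le\sqrt2D$, and the bound just proved covers the third term. Otherwise take $m=\min\{|S|-1,\lfloor\kappa\rfloor\}\ge2$ and place the hub and the active agents in $S$. Then $\Delta\sqrt m\ge\Gamma_\kappa/\sqrt2$, and \eqref{eq:joint} bounds the third term, as $18\sqrt2<26$.

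For the first term, take $\gamma=1$, $\omega=\eta=\kappa^{-1/2}$ and $h=1+(\kappa-1)q$. Then $h(1/\zeta)=0$, so $hg$ is constant. Give one agent the cost $\frac12\ip{x,hx}-\ip{hg,x}$ and a zero constraint matrix. Give all others $\frac12\norm\cdot^2$ and identity matrices, and let $b=0$. The dual Hessian is $(n-1)I$, the first agent's solution is $g$, and $E_0=\frac12\ip{g,hg}\le\norm g^2$ by Lemma~\ref{lem:shift}(iii). That agent's output lies in $\cV_{N,0}$. Lemma~\ref{lem:shift}(iv) now gives $4.4(N+1)/\sqrt\kappa\ge\ln\frac1{2\varepsilon}$, and hence $N\ge\frac19\sqrt\kappa\ln\frac1\varepsilon$.
\end{proof}

\begin{remark}
Each active agent can have local dual curvature comparable to that of the whole network, because the agents act mostly on different components. They interact through component $0$ with strength $|s|^2$. The inequality $1+(m-1)|s|^2\le h$ makes this interaction weak exactly where the costs are flat. A method can exploit it only by learning $h$, which takes gradient rounds.
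\end{remark}

\section{The Trade-off}
Call $(N,R)$ \emph{attainable} if some method of Section~\ref{sec:pre} finds an $\varepsilon$-solution of every problem with condition numbers $\kappa$ and $\kp$, using at most $N\ln\frac1\varepsilon$ gradient rounds and $R\ln\frac1\varepsilon$ communication rounds. Consider the two pairs
\[
C_{\rm dual}=\big(\sqrt{\kappa\kp},\ D\sqrt{\kp}\big),\qquad C_{\rm primal}=\big(\sqrt\kappa,\ \Gamma_\kappa\sqrt{\kp}\big).
\]

\begin{theorem}\label{thm:main}
Let $\cG$ be strongly connected, $\kappa,\kp\ge16$ and $\varepsilon\le10^{-6}$.
\begin{enumerate}
\item[(a)] Every attainable pair is, coordinatewise, at least $C_{\rm dual}/52$ or at least $C_{\rm primal}/52$.
\item[(b)] An absolute multiple of $C_{\rm dual}$ is attainable.
\item[(c)] An absolute multiple of $(\sqrt\kappa,\ \beta\,\Gamma_\kappa\sqrt{\kp})$ is attainable with $\beta=D$. If $\cG$ is undirected and $\kappa\ge n$, one can take $\beta=\log_2(2D)$.
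\end{enumerate}
\end{theorem}

\begin{proof}
In the third term of \eqref{eq:low}, one of the two summands is at least half of the sum. Together with the first two terms, this gives (a). Part (b) is Theorem~\ref{thm:ada}. Part (c) with $\beta=D$ follows from Corollary~\ref{cor:dir} and $\Gamma_\kappa\ge\sqrt{\min\{n,\kappa\}}$. The last assertion follows from Theorem~\ref{thm:smm} and Lemma~\ref{lem:graph}.
\end{proof}

On a complete graph $D=1$ and $\Gamma_\kappa=\sqrt{\min\{n,\kappa\}}$, so the attainable region is determined up to constants. Table~\ref{tab} lists further networks. Its lower bounds use $\Gamma\ge\sqrt n$ and, for the cycle, $\Gamma\ge D$. The upper bound for expanders uses the second term of \eqref{eq:rho}, and that for the directed graph uses Corollary~\ref{cor:dir}. For tori of fixed dimension $k$ we use the simple random walk, whose largest commute time has order $n^2$, $n\log n$ and $n$ for $k=1$, $k=2$ and $k\ge3$, respectively \cite{Cha,LP}.

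\begin{table}[ht]
\centering
\caption{Order of the optimal number of communication rounds, divided by $\sqrt{\kp}\ln(1/\varepsilon)$, for $\kappa\ge n$.}\label{tab}
\begin{tabular}{lcc}
\hline
Network & Unlimited gradient rounds & Fewest gradient rounds, $\kp$ large\\
\hline
Complete graph & $1$ & $\sqrt n$\\
Regular expander of bounded degree & $\log n$ & $\sqrt n$\\
Directed exponential graph, $n=2^k$ & $\log n$ & between $\sqrt n$ and $\sqrt n\log n$\\
Torus of fixed dimension $k\ge3$ & $n^{1/k}$ & $\sqrt n$\\
Two-dimensional torus & $\sqrt n$ & between $\sqrt n$ and $\sqrt{n\log n}$\\
Cycle & $n$ & $n$\\
\hline
\end{tabular}
\end{table}

\begin{remark}
The lower bounds in the last column hold for every budget of fewer than $\frac1{52}\sqrt{\kappa\kp}\ln\frac1\varepsilon$ gradient rounds. In the worst case, the accuracy of the subproblems therefore acts as a switch: extra local work brings no saving in the order of communication, beyond the factor $\beta$, until it reaches the order used by ADA. This differs from consensus optimization, where a global condition number can replace the local ones at a logarithmic cost in communication \cite{Ye}, and some logarithmic cost is necessary \cite{KKRY,YK}. Here the cost of insisting on few gradients can be as large as $\sqrt n$.
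\end{remark}

\section{Conclusion}
For synchronous span methods and smooth, strongly convex costs, the trade-off between computation and communication in \eqref{P1} has two corners. One solves each subproblem to constant relative accuracy. The other spends, over the whole run, as many gradients as one local minimization. The ratio $\Gamma_\kappa/D$ measures the communication saved by the first, up to the factor $\beta$ of Theorem~\ref{thm:main}.

Several questions remain open. On graphs of large diameter that are directed or have $n>\kappa$, our bounds for the second corner can differ by a factor of up to $D$. We have not counted products with the matrices $A_i$, and we have not treated methods outside the span model.

\appendix
We use the following facts on electrical networks \cite[Chapters 9 and 10]{LP}. Effective resistance is a metric, and it does not increase when conductances are increased. For a random walk with given conductances, the commute time of two nodes equals their effective resistance times the sum of all weighted degrees.

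\begin{proof}[Proof of Lemma~\ref{lem:fen}]
Since $\nabla\Phi_i(\lambda^*)=-A_ix_i^*$, the function $Q_i$ is the Bregman divergence of $\Phi_i$ at $\lambda^*$, and $\sum_iQ_i$ is that of $\Phi$. This gives the first assertions. By the definition of $\Phi_i$,
\[
Q_i(-v)=\max_{x_i}\{\ip{v,A_i\xi_i}-P_i(x_i)\},
\]
which is the first inequality in \eqref{eq:fen}. Taking $v=A_i\xi_i/L_i$ gives the second. Summing the first over $i$ with $v=A\xi/\Lp$ gives the third.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ada}]
Write $\Psi=\Phi-\Phi(\lambda^*)$, $G_k(\lambda)=\Phi(\lambda)+\cL(x^k,\lambda)$ and $e_k=\frac12\norm{x^k-x^*(v^k)}_\mu^2$. Strong convexity gives $G_k(\lambda)\ge\frac12\norm{x^k-x^*(\lambda)}_\mu^2$.

We first bound the inner error. Apply the AGD estimate, and then the triangle inequality along $x^{k-1}$, $x^*(v^{k-1})$, $x^k$, $x^*(y^k)$:
\[
G_k(y^k)\le\tfrac2{225}\norm{x^{k-1}-x^*(y^k)}_\mu^2\le\tfrac{12}{225}\big(e_{k-1}+G_k(v^{k-1})+G_k(y^k)\big).
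\]
Hence $16G_k(y^k)\le e_{k-1}+G_k(v^{k-1})$. As $G_k$ is nonnegative and $\Lp$-smooth, we have $G_k(v^k)\le2G_k(y^k)+\Lp\norm{v^k-y^k}^2$. Using $v^k-y^k=\theta_k(\nu^k-\nu^{k-1})$, $(k+1)\theta_k\le2$ and $(k+1)^2\le4k^2$, we obtain
\begin{equation}\label{eq:A1}
2(k+1)^2G_k(v^k)\le k^2\big(e_{k-1}+G_k(v^{k-1})\big)+8\Lp\norm{\nu^k-\nu^{k-1}}^2.
\end{equation}
The function $\ell=\Psi-G_k$ is affine, with gradient $b-Ax^k$ and $\ell(\lambda^*)\le0$. The updates of $v^k$ and $\nu^k$ therefore give
\begin{equation}\label{eq:A2}
(k+1)^2\ell(v^k)-k^2\ell(v^{k-1})=(2k+1)\ell(\nu^k)\le8\Lp\big(\norm{\nu^{k-1}-\lambda^*}^2-\norm{\nu^k-\lambda^*}^2-\norm{\nu^k-\nu^{k-1}}^2\big).
\end{equation}
Add \eqref{eq:A1} and \eqref{eq:A2}, and use $e_k\le G_k(v^k)$. This shows that $(k+1)^2U(x^k,v^k)+8\Lp\norm{\nu^k-\lambda^*}^2$ does not increase. Its initial value is at most $(1+16\kp)U(x^0,v^0)$, and $(K+1)^2\ge36\kp$. So $U$ is at least halved.

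Finally, $\Psi(v)=\cL(x^*,v)-\min_x\cL(x,v)\ge\frac12\norm{x^*-x^*(v)}_\mu^2$. This yields $\norm{x-x^*}_\mu^2\le4U(x,v)$ and $U(0,0)\le3\Psi(0)+\norm{x^*}_\mu^2\le3E_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Suppose first that $\rho$ equals the second term in \eqref{eq:rho}. The claims then follow from $\gap(W)\le2$, $\gap(W)\norm v_\pi^2\le\norm{B\T v}^2$, $Q_i(v_i)\le\frac{L_i}2\norm{v_i}^2$ and $\mup\le\sum_iL_i\le\max_i(L_i/\pi_i)$.

Now let $\rho=4\Lp\tau$. With conductances $\pi_iW_{ij}$ the weighted degrees sum to one. The commute time of $i$ and $j$ thus equals the effective resistance $\norm{B^+(e_i-e_j)}^2$, where $B^+$ is the pseudoinverse. The edges at $i$ have total conductance at most $\pi_i$, so this resistance is at least $1/\pi_i$. Hence $L_i\le\Lp\tau\pi_i\le2\rho\pi_i$.

Let $\vartheta_i=B^+(e_i-\pi)=\sum_j\pi_jB^+(e_i-e_j)$. Then $0<\norm{\vartheta_i}\le\sqrt\tau$. With $y=B\T v$, the condition $\sum_j\pi_jv_j=0$ gives $v_i=\sum_e\vartheta_i(e)y_e$, the sum being over edges. In particular $\norm{v_i}^2\le\tau\norm y^2$, which proves the last inequality of the lemma.

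For the remaining inequality we use Gaussian averaging, as in the proof of the little Grothendieck theorem \cite{Pis}. Let $\mathsf g=(\mathsf g_e)$ be a standard Gaussian vector indexed by the edges. Put $c_0=\mathbb E|\mathsf g_e|$, so that $c_0^2>\frac12$, and let $Z=(\sqrt\tau/c_0)\sum_e\mathsf g_ey_e$. The event $\Omega_i=\{\ip{\vartheta_i,\mathsf g}>0\}$ has probability $\frac12$, and $\mathbb E[\mathsf g\mid\Omega_i]=c_0\vartheta_i/\norm{\vartheta_i}$. Therefore
\[
\mathbb E[Z\mid\Omega_i]=\frac{\sqrt\tau}{\norm{\vartheta_i}}\,v_i,
\]
and the scalar factor is at least one. Since $Q_i$ is convex and nonnegative with $Q_i(0)=0$, Jensen's inequality gives $Q_i(v_i)\le\mathbb E[Q_i(Z)\mid\Omega_i]\le2\,\mathbb EQ_i(Z)$. All the $Q_i$ are now evaluated at the same point, so
\[
\sum_iQ_i(v_i)\le\Lp\,\mathbb E\norm Z^2=\frac{\Lp\tau}{c_0^2}\norm y^2\le\frac\rho2\norm y^2.\qedhere
\]
\end{proof}

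\begin{proof}[Proof of Lemma~\ref{lem:growth}]
For $i\ge1$, smoothness follows from $M_i\succeq\mu_iI$. The eigenvalues of $I-W$ are at most $2$, so $\norm{Bu}_*^2\le2\norm u^2$. By Lemma~\ref{lem:gauss}, $\norm{A_ix_i}^2/\pi_i\le2\rho\norm w_i^2$. The linear part of $r(w)$ therefore has squared $*$-norm at most $4\rho\norm w_0^2$, and $F_0$ is $\Lambda_0$-smooth.

Strong convexity and \eqref{eq:fen} give $\sum_{i\ge1}\norm{w-w^*}_i^2\le4P(x)$. Write $y=u-u^*=B\T v$ with $\sum_i\pi_iv_i=0$, and let $\xi=x-x^*$. Since $r_i(w)=A_i\xi_i-(By)_i$, inequality \eqref{eq:fen} and Lemma~\ref{lem:gauss} give
\[
\frac{\norm y^2+\ip{v,r(w)}}\rho=\sum_i\ip{v_i/\rho,A_i\xi_i}\le P(x)+\sum_iQ_i(-v_i/\rho)\le P(x)+\frac{\norm y^2}{2\rho}.
\]
Thus $\norm y^2/\rho\le2P(x)-2\ip{v,r(w)}/\rho$. By Lemma~\ref{lem:gauss} again,
\[
\frac{2|\ip{v,r(w)}|}\rho\le\frac{2\norm y\,\norm{r(w)}_*}{\sqrt{\rho\mup}}\le\frac{\norm y^2}{2\rho}+\frac{2\norm{r(w)}_*^2}{\mup}.
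\]
Hence $\norm y^2/\rho\le4P(x)+4\norm{r(w)}_*^2/\mup$, which proves \eqref{eq:growth}. At $w=0$ we have $r_i=-\pi_ib$, so $\ip{v,r}=0$ and $\norm{u^*}^2/\rho\le2P(0)$. Therefore $\norm{w^*}_0^2\le6P(0)\le6E_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slide}]
Give step $t$ the weight $(2t-1)/K^2$. The weights sum to one, and the $k$-th block of term $j$ has weight $(2k-1)/K_j^2$. Hence $v_{j,K_j}=w^+$ for every $j$.

Let $y$ be the query point of that block, and let $\ell$ be the linearization of $F_j$ at $y$. We have $v_{j,k}-y=(2k-1)k^{-2}(\bar w_{j,k}-\bar w_{j,k-1})$. Smoothness and convexity then give
\[
k^2F_j(v_{j,k})\le k^2\ell(v_{j,k})+2\Lambda_j\norm{\bar w_{j,k}-\bar w_{j,k-1}}_j^2\le(k-1)^2F_j(v_{j,k-1})+(2k-1)m_{j,k}(\bar w_{j,k}).
\]
Summing over $k$ and $j$,
\begin{equation}\label{eq:S1}
F(w^+)\le\sum_{j,k}\frac{2k-1}{K_j^2}\,m_{j,k}(\bar w_{j,k}).
\end{equation}
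At step $t$, let $k=k_j(t)$ be the current block of term $j$. The sum of the models is a quadratic with minimizer $w_t$, so for any $w$,
\[
\sum_j\Big[m_{j,k}(w_t)+\frac{2\Lambda_j}{2k-1}\norm{w-w_t}_j^2\Big]=\sum_jm_{j,k}(w)\le F(w)+\sum_j\frac{2\Lambda_j}{2k-1}\norm{w-\bar w_{j,k-1}}_j^2.
\]
Each bracket is convex in $w_t$. Multiply by the weight of step $t$, sum over $t$, and apply Jensen's inequality on each block of each term. The right side of \eqref{eq:S1} is then at most
\[
F(w)+\sum_j\frac{2\Lambda_j}{K_j^2}\sum_k\big(\norm{w-\bar w_{j,k-1}}_j^2-\norm{w-\bar w_{j,k}}_j^2\big).
\]
The inner sums telescope, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exact}]
Let $\bar\lambda=\sum_i\pi_i\lambda_i$. Let $\hat\lambda$ minimize $\Phi+\frac{\mup}2\norm{\cdot-\bar\lambda}^2$, and put $\hat x=x^*(\hat\lambda)$. Then $A\hat x-b=-\nabla\Phi(\hat\lambda)=\mup(\hat\lambda-\bar\lambda)$. The vectors $A_i\hat x_i-\pi_ib-\mup\pi_i(\hat\lambda-\lambda_i)$ thus sum to zero, so they equal $(B\hat u)_i$ for some $\hat u\in\Col(B\T)$. For $\hat w=(\hat x,\hat u)$ we get $\lambda(\hat w)=\one\hat\lambda$, and hence $\nabla F(\hat w)=0$.

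Strong convexity of $\Phi$ gives
\[
\mup\ip{\bar\lambda-\lambda^*,\hat\lambda-\lambda^*}=\ip{\nabla\Phi(\hat\lambda),\hat\lambda-\lambda^*}+\mup\norm{\hat\lambda-\lambda^*}^2\ge2\mup\norm{\hat\lambda-\lambda^*}^2.
\]
Therefore $\norm{\hat\lambda-\lambda^*}\le\frac12\norm{\bar\lambda-\lambda^*}\le\frac12\norm{\lambda-\one\lambda^*}_\pi$. Finally, $f$ is convex and $F_0$ is quadratic, so $F(w)-F(\hat w)\ge\norm{r(w)-r(\hat w)}_*^2/(2\mup)$. This is the last claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:graph}]
Let $S_0$ be the set of all nodes. For $k\ge1$, let $S_k$ be a maximal subset of $S_{k-1}$ with pairwise distances at least $2^k$. For $K=\lfloor\log_2D\rfloor+1$, the set $S_K$ is a single node, which we call the root.

For each $k<K$, join each node of $S_k\setminus S_{k+1}$ to $S_{k+1}$ by a path of length less than $2^{k+1}$, and add conductance $|S_k|^{-1/2}$ to each edge of that path. Put
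\[
\Sigma=\sum_{k<K,\ |S_k|\ge2}2^{k+1}\sqrt{|S_k|}\le2K\Gamma.
\]
The total conductance is at most $\Sigma$. Following the paths level by level shows that every node has effective resistance at most $\Sigma$ to the root. The random walk with these conductances is therefore irreducible and reversible, and $\tau\le2\Sigma\cdot2\Sigma\le16K^2\Gamma^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
A real rational function with no pole in $\{|z|\ge1\}\cup\{\infty\}$ belongs to $\cV_{0,0}$, and multiplication by it preserves $\cV_{0,0}$. The functions $z^{-1}$, $\psi^{-1}$, $c^*$, $s^*$, $q/z$, $c/\psi$ and $s/\psi$ are of this kind, which proves (i).

The only pole of $g$ in that region is a simple one at $1/\zeta$, and $g(\infty)=0$. So $\psi^{-1}(e-e(1/\zeta))g$ has no pole there for the listed functions $e$. Also $q-q(1/\zeta)=(1-\zeta z)(1-\zeta/z)/(4\zeta)$. This proves (ii).

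Summing geometric series gives
\[
\ip{g,qg}=\tfrac14\norm{(1-z)g}^2=\frac\omega2,\qquad\norm g^2=\frac{1+\zeta^2}{1-\zeta^2}=\frac{1+\omega^2}{2\omega},
\]
and (iii) follows.

For (iv), let $k(z)=z^{a+1}\psi^J/(1-\zeta z)$. This function is orthogonal to $\cV_{a,J}$, because $z/(1-\zeta z)$ has only positive Fourier modes. We have $\norm k^2=1/(1-\zeta^2)$. As $k$ is analytic in the disc, $\ip{g,k}=k(\zeta)$. Hence
\[
\norm{v-g}^2\ge\frac{k(\zeta)^2}{\norm k^2}=\frac{\zeta^{2a+2}\psi(\zeta)^{2J}}{1-\zeta^2}\ge\tfrac12\zeta^{2a+2}\psi(\zeta)^{2J}\norm g^2.
\]
It remains to apply $\ln\frac{1+t}{1-t}\le2.2t$, valid for $0\le t\le\frac12$, at $t=\omega$ and $t=\eta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inst}]
On the circle $1\le h\le\kappa$, which gives the constants of the $f_j$. Since $m\eta^2=4/\kp\le\frac14$ and $\omega\le\eta$, we have
\[
h(1/\zeta)=1-\frac{(m-1)\eta^2}{1-\omega^2}\in[0,1].
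\]
Thus $m\eta^2/2\le\delta\le m\eta^2$, that is, $2/\kp\le\delta\le4/\kp$.

The Hessian of $\Phi$ is $A_0^2+h^{-1}\sum_{i=1}^mA_iA_i\T$, which is at least $\delta I$. At each point of the circle, the Gram matrix of the vectors $A_1(z),\dots,A_m(z)$ has diagonal entries $1$ and off-diagonal entries $|s|^2$. Its norm is $1+(m-1)|s|^2\le h$. The Hessian is therefore at most $2I$.

Next, $b_0=m\big(s+\frac\eta{1-\eta}\big)g$, $b_i=\big(c-\frac1{1-\eta}\big)g$ for $i\ge1$, and
\[
\chi=\Big(h+\frac{c^*}{1-\eta}-\frac{m\eta\,s^*}{(1-\eta)\delta}\Big)g.
\]
At $z=1/\zeta$ we have $c=\frac1{1-\eta}$, $s=-\frac\eta{1-\eta}$, $c^*=\frac1{1+\eta}$ and $s^*=\frac\eta{1+\eta}$. All three factors multiplying $g$ vanish there, the last by the definition of $\delta$. Lemma~\ref{lem:shift}(ii) now places $b_0$, $b_i$ and $\chi$ in $\cV_{0,1}$.

Finally, $2E_0=\ip{x^*,\nabla^2f\,x^*}+\ip{\lambda^*,\nabla^2\Phi\,\lambda^*}$. By Lemma~\ref{lem:shift}(iii), $\ip{g,hg}\le(1+(m-1)\eta^2)\norm g^2\le2\norm g^2$, so the first term is at most $2\norm{x^*}^2$. The same lemma and $|s|^2\le q/\gamma^2$ give $m\norm{s^*\lambda_0^*}^2\le m\eta^2\norm{\lambda_0^*}^2\le2\delta\norm{\lambda_0^*}^2$. The second term is thus at most
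\[
\norm{A_0\lambda^*}^2+2\sum_{i=1}^m\norm{\lambda_i^*}^2+4\delta\norm{\lambda_0^*}^2\le5\norm{A_0\lambda^*}^2=5\norm{x_0^*}^2.
\]
Hence $E_0\le4\norm{x^*}^2$.
\end{proof}

\end{document}
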